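# Exact Capacity-Distortion Tradeoffs for Multi-Antenna Gaussian Broadcast Channels with Output Feedback above a Finite SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multi-antenna transmitter that sends private messages to $K$ receivers over a Gaussian broadcast channel, obtains noiseless feedback of all outputs, and estimates a static target from its backscattered signal. Let $H$ be the channel matrix and $Q$ the input covariance constraint.

For independent unit-variance noises, we show that the sum capacity is exactly $\frac12\log\det(I+HQH^T)$, as if the receivers cooperated, whenever $HQH^T\succeq(K^2-1)I$. This holds for any numbers of antennas. If $H$ has full row rank and the power exceeds an explicit threshold, it yields the entire tradeoff between sum rate and distortion. For the same noises and two receivers with $r$ antennas in total, we find the whole capacity region when $I+HQH^T\succeq 8r^2I$. This gives the capacity-distortion region for full row rank $H$ and distortions below an explicit threshold.

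For any nonsingular noise covariance, the cooperative sum rate is also attained when $HQH^T$ is a fixed positive definite matrix plus a sufficiently strong rank-one term that reaches every receiver. In this regime the gain from feedback can approach $\frac12\log K$. The codes are linear and are constructed by Nevanlinna–Pick interpolation.

## I. Introduction

A base station that senses while it transmits collects information about its channel, and this information can also serve communication. Ahmadipour, Kobayashi, Wigger and Caire [1] modeled such a system as a broadcast channel (BC) with generalized feedback. They found the capacity-distortion region of physically degraded BCs, where feedback does not help communication [2]. For other BCs they gave inner and outer bounds, and their sum-rate outer bound lets the receivers cooperate.

This raises the question of when feedback can replace receiver cooperation. We study it for the multi-antenna Gaussian downlink.

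Without feedback, the capacity region of this channel is known [3]. When $H$ has full row rank, the gap between sum capacity and cooperative capacity vanishes as the signal-to-noise ratio (SNR) grows [4]. It is generally positive at every finite SNR.

With feedback, Ozarow and Leung [5] gave a linear scheme and an outer bound for the scalar BC. Better linear schemes followed [6]–[8]. Gastpar et al. [9] showed that two scalar receivers approach the cooperative bound as the SNR tends to infinity.

The closest work is by Belhadj Amor, Steinberg and Wigger [10], who proved a duality between linear feedback codes for broadcast and multiple-access channels. Combined with [11], it gives the linear-feedback region in closed form for two single-antenna receivers with independent noises under a power constraint. One can read off from it when the cooperative bound is met in that case. We know of no published formula for the feedback capacity of generic multi-antenna BCs with more receivers or more receive antennas.

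Our codes are of Schalkwijk–Kailath type [12]. The transmitter passes past noise samples through a matrix all-pass filter, and each zero of the filter carries data, as in the single-user theory [7], [13]. In general, the data at a zero can only be read from a linear combination of several receivers' outputs. However, a signal that depends on one receiver's past outputs also leaks those outputs to the other receivers, an effect used by Bhaskaran [14]. We choose that signal's filter so that the leak supplies exactly the missing part of the combination, at no cost in rate or power. Finding the filter is an interpolation problem.

### A. Contributions

All results assume noiseless output feedback.

1. Theorem 1 gives the exact sum capacity for any numbers of receivers and antennas, for independent noises and under an explicit SNR condition.
2. Corollary 2 gives the resulting tradeoff between sum rate and distortion. Corollary 3 identifies the channel matrices for which, with independent noises, cooperation is matched at all large powers.
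3. Theorem 2 allows correlated noises. When a full-rank received signal has a strong component common to all receivers, it determines the capacity region outside a bounded margin.
4. Theorem 3 and Corollary 4 give the full capacity and capacity-distortion regions for two multi-antenna receivers with independent noises, above explicit thresholds.

Our sensing model differs from [1] in one respect. The state is constant over the block rather than i.i.d., so sensing depends on the waveform only through its covariance, as in [15], [16].

### B. Organization

Section II treats any number of receivers and Section III treats two receivers. Section IV concludes. The main proofs are in the appendices.

### C. Notation

Logarithms are to base 2. We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Euclidean or operator norm, and $M^*$ for the conjugate transpose. The standard basis vectors are $e_l$, and $\mathbf 1$ is the all-one vector. The matrix $E_k$ selects the antennas of Receiver $k$, so that $\Gamma_{kk}=E_k^T\Gamma E_k$. The index $\bar k$ refers to all other antennas. "Block diagonal" always refers to the partition into receivers.

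## II. Any Number of Receivers

### A. System Model

The transmitter has $t$ antennas. There are $K\ge2$ receivers, Receiver $k$ has $r_k$ antennas, and $r=\sum_kr_k$. At time $i=0,\dots,n-1$, Receiver $k$ observes $Y_{k,i}=H_kX_i+N_{k,i}$, where $H_k\neq0$ is a known real matrix. In stacked form,
$$Y_i=HX_i+N_i,\qquad N_i\sim\mathcal N(0,\Sigma)\ \text{i.i.d.},\quad\Sigma\succ0 .$$

A target with state $S\sim\mathcal N(0,I_t)$ returns $V_i=S^TX_i+N_i'$, where the $N_i'$ are i.i.d. standard Gaussian. The messages, the state and the two noise sequences are independent. The generalized feedback is $Z_i=(Y_i,V_i)$.

A code consists of

1. message sets $\mathcal W_1,\dots,\mathcal W_K$, with uniformly distributed messages $W_k$;
2. encoders that map the messages and $Z_0,\dots,Z_{i-1}$ to $X_i$;
3. for each $k$, a decoder that maps the outputs of Receiver $k$ to a guess of $W_k$;
4. an estimator that maps all inputs and feedback signals to $\hat S$.

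The distortion and the empirical input covariance are
$$\Delta^{(n)}=n\,\mathbb E\|S-\hat S\|^2,\qquad\hat Q=\frac1n\sum_iX_iX_i^T .$$

**Definition 1.** Consider sequences of codes with vanishing error probability and $\liminf\frac1n\log|\mathcal W_k|\ge R_k$ for all $k$.

- The *capacity region* $\mathcal C(Q)$ is the set of rate tuples for which such a sequence exists with $\mathbb E\hat Q\preceq Q+o(1)I$.
- The *capacity-distortion region* $\mathcal{CD}(\mathsf D,\mathsf B)$ is the set for which one exists with $\limsup\Delta^{(n)}\le\mathsf D$ and $\limsup\mathbb E\operatorname{tr}\hat Q\le\mathsf B$.

The largest sum rates in these sets are $C_{\rm sum}(Q)$ and $C_{\rm sum}(\mathsf D,\mathsf B)$.

**Lemma 1.** For any encoders, the smallest distortion is $\mathbb E\operatorname{tr}(\hat Q+I/n)^{-1}$. It is attained by $\hat S=(I+n\hat Q)^{-1}\sum_iV_iX_i$.

*Proof.* Given the messages and the noises $N_i$, each $X_i$ is a function of the earlier backscattered signals. The posterior density of $S$ is therefore proportional to $\exp\big(-\frac12\|s\|^2-\frac12\sum_i(V_i-s^TX_i)^2\big)$. This density is Gaussian with mean $\hat S$ and covariance $(I+n\hat Q)^{-1}$. ∎

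By Jensen's inequality, if a sequence of codes meets the constraints $(\mathsf D,\mathsf B)$, then every limit point of $\mathbb E\hat Q$ lies in
$$\mathcal Q(\mathsf D,\mathsf B)=\{Q\succeq0:\ \operatorname{tr}Q\le\mathsf B,\ \operatorname{tr}Q^{-1}\le\mathsf D\}.$$
The last constraint is dropped when $\mathsf D=\infty$. The set is nonempty exactly when $\mathsf D\ge t^2/\mathsf B$.

### B. Outer Bound

Throughout, let
$$\Gamma=\Sigma+HQH^T,\qquad C_{\rm coop}(Q)=\frac12\log\frac{\det\Gamma}{\det\Sigma}.$$
Let $\mathcal O_k(Q)$ be the set of nonnegative rate tuples that satisfy, for some $\Sigma\preceq\Gamma'\preceq\Gamma$,
$$R_k\le\frac12\log\frac{\det\Gamma_{kk}}{\det\Gamma'_{kk}},\qquad\sum_{l\ne k}R_l\le\frac12\log\frac{\det\Gamma'}{\det\Sigma}.\tag{1}$$
The next bound is the standard enhancement argument of [5], also used in [1].

**Proposition 1.** $\mathcal C(Q)\subseteq\bigcap_k\mathcal O_k(Q)$. The same conclusion holds if the covariance constraint is met only along a subsequence of blocklengths.

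*Proof.* See Appendix A. ∎

**Corollary 1.** Every tuple in $\bigcap_k\mathcal O_k(Q)$ has sum at most $C_{\rm coop}(Q)$. If equality holds, then for each $k$ there is $\Lambda_k\succeq0$ with
$$E_k\Lambda_kE_k^T\preceq\Sigma^{-1}-\Gamma^{-1},\qquad R_k\le\tfrac12\log\det(I+\Lambda_k\Gamma_{kk}).\tag{2}$$

*Proof.* The two bounds in (1) add up to
$$C_{\rm coop}(Q)-\frac12\log\frac{\det[\Gamma'^{-1}]_{\bar k\bar k}}{\det[\Gamma^{-1}]_{\bar k\bar k}},$$
and $\Gamma'^{-1}\succeq\Gamma^{-1}$. Equality forces the $\bar k\bar k$ block of $\Gamma'^{-1}-\Gamma^{-1}$ to vanish. This semidefinite matrix then equals $E_k\Lambda_kE_k^T$ for some $\Lambda_k$. Taking Schur complements gives $(\Gamma'_{kk})^{-1}=\Gamma_{kk}^{-1}+\Lambda_k$. ∎

### C. Capacity-Distortion-Cost Tradeoff

We now state the main result.

**Theorem 1.** Let $\Sigma=I$. If
$$\sum_{k=1}^K\big\|[\Gamma^{-1}]_{kk}\big\|^{1/2}\le1,\tag{3}$$
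then $C_{\rm sum}(Q)=C_{\rm coop}(Q)$. In particular, this holds whenever $HQH^T\succeq(K^2-1)I$.

*Proof.* The converse is Corollary 1. Achievability is proved in Appendices B–D. ∎

For a Gaussian input, the inverse of $[\Gamma^{-1}]_{kk}$ is the covariance of $Y_k$ given all other outputs. Condition (3) thus asks that no receiver's output be too predictable from the others.

Whenever $Q\succ0$, all codes constructed in this paper have distortion tending to $\operatorname{tr}Q^{-1}$ (Proposition 2). This gives the following tradeoff.

**Corollary 2.** Let $\Sigma=I$, and let $H$ have full row rank with singular values $h_1\ge\dots\ge h_r>0$. If $\mathsf B\ge tK^2/h_r^2$, then for every $\mathsf D\in[t^2/\mathsf B,\infty]$,
$$C_{\rm sum}(\mathsf D,\mathsf B)=\max\ \sum_{j=1}^r\frac12\log(1+h_j^2q_j).\tag{4}$$
The maximum is over $q_1,\dots,q_t\ge0$ with $\sum_jq_j\le\mathsf B$ and $\sum_j1/q_j\le\mathsf D$.

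*Proof.* The maximum of $C_{\rm coop}$ over $\mathcal Q(\mathsf D,\mathsf B)$ is an upper bound. Write $Q$ in a basis of right singular vectors of $H$ and delete its off-diagonal entries. This keeps the trace, does not increase $\operatorname{tr}Q^{-1}$, and does not decrease $C_{\rm coop}$, by Hadamard's inequality. So the upper bound is (4).

A maximizer uses full power, so $q_m\ge\mathsf B/t$ for some $m$. Suppose that $q_j+h_j^{-2}<q_m$ for some $j\le r$. Moving a little power from $m$ to $j$ would then increase the objective without increasing $\sum_j1/q_j$. Hence $1+h_j^2q_j\ge h_j^2\mathsf B/t\ge K^2$ for all $j\le r$, and Theorem 1 applies. ∎

A rank condition cannot be avoided.

**Corollary 3.** Let $\Sigma=I$. If $\operatorname{rank}H=\sum_k\operatorname{rank}H_k$, then $C_{\rm sum}(\infty,\mathsf B)$ equals the cooperative capacity $\max_{\operatorname{tr}Q\le\mathsf B}C_{\rm coop}(Q)$ for all large $\mathsf B$. Otherwise it is strictly smaller for all large $\mathsf B$.

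*Proof.* In the first case, let each receiver project onto the range of $H_k$. The resulting matrix has full row rank and the same cooperative capacity, so Corollary 2 applies.

In the second case, let $d_k=\dim(\operatorname{range}H\cap\operatorname{range}E_k)$. Then $\sum_kd_k<\operatorname{rank}H$. Indeed, equality would make $\operatorname{range}H$ the direct sum of these intersections and give $d_k=\operatorname{rank}H_k$.

The matrix $I-\Gamma^{-1}$ has its range inside $\operatorname{range}H$, so (2) forces $\Lambda_k\preceq I$ and $\operatorname{rank}\Lambda_k\le d_k$. If the cooperative capacity were attained, it would be at most $\frac12\sum_kd_k\log(2+\|H\|^2\mathsf B)$. This is impossible for large $\mathsf B$, because it grows as $\frac12\operatorname{rank}(H)\log\mathsf B$. ∎

The next theorem allows correlated noises and arbitrarily weak streams. It applies when one beam, such as a strong probing beam, reaches all receivers.

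**Theorem 2.** Fix $\Gamma_0\succ\Sigma\succ0$ and a vector $\chi$ with $E_k^T\chi\ne0$ for all $k$. There are finite constants $\sigma_0$ and $R_*$, depending only on these data, with the following property. Suppose that
$$\Gamma=\Gamma_0+\sigma\chi\chi^T,\qquad\sigma\ge\sigma_0 .$$
Then $C_{\rm sum}(Q)=C_{\rm coop}(Q)$. Moreover, a tuple with $\min_kR_k\ge R_*$ lies in $\mathcal C(Q)$ if and only if $\sum_kR_k\le C_{\rm coop}(Q)$.

*Proof.* See Appendix E. ∎

### D. Examples

*1) Example 1: Two single-antenna receivers.* Let $\Sigma=I$ and $\Gamma^{-1}=\begin{pmatrix}l&m\\m&l\end{pmatrix}$, with $0<|m|<l<1-|m|$. Condition (3) reads $l\le1/4$.

For the converse, put $d=l^2-m^2$. In (2) we have $\Lambda_k\le(1-2l+d)/(1-l)$ and $\Gamma_{kk}=l/d$. The cooperative rate therefore requires
$$(\sqrt d-l)\big(\sqrt d-(1-2l)\big)\ge0,\qquad\text{that is,}\qquad2l+\sqrt d\le1 .$$
This fails for $l>1/3$ and small $m$. So for two receivers, the threshold $K^2-1=3$ in Theorem 1 cannot be lowered below $2$.

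*2) Example 2: A common beam.* The gain from feedback under Theorem 1 is small, since the gap that it closes vanishes at high SNR [4]. Under Theorem 2 the gain can be large.

Take $K$ single-antenna receivers, $\Sigma=I$ and $HQH^T=\epsilon I+\sigma\mathbf 1\mathbf 1^T$. For large $\sigma$, the sum capacity with feedback exceeds $\frac12\log(K\sigma)$.

Without feedback only the noise marginals matter [17]. We may therefore evaluate the cooperative bound with noise covariance $\delta I+(1-\delta)\mathbf 1\mathbf 1^T$, which gives
$$\frac12\log\Big(1+\frac{\epsilon+K\sigma}{\delta+K(1-\delta)}\Big)+\frac{K-1}2\log\Big(1+\frac\epsilon\delta\Big).$$
Put $\delta=\sqrt\epsilon$, let $\sigma\to\infty$, and then let $\epsilon\to0$. The resulting lower bound on the feedback gain tends to $\frac12\log K$.

## III. Two Receivers

For two receivers, the whole outer bound is attained above a threshold.

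**Theorem 3.** Let $K=2$ and $\Sigma=I$. If $\Gamma\succeq8r^2I$, then
$$\mathcal C(Q)=\mathcal O_1(Q)\cap\mathcal O_2(Q).$$

*Proof.* See Appendix F. ∎

An accurate estimate requires power in every direction. A strict enough sensing constraint therefore enforces the hypothesis of Theorem 3 by itself.

**Corollary 4.** Let $K=2$ and $\Sigma=I$, and let $H$ have full row rank with smallest singular value $h_r$. If $t^2/\mathsf B\le\mathsf D\le h_r^2/(8r^2)$, then
$$\mathcal{CD}(\mathsf D,\mathsf B)=\bigcup_{Q\in\mathcal Q(\mathsf D,\mathsf B)}\mathcal O_1(Q)\cap\mathcal O_2(Q).$$

*Proof.* The converse follows from Lemma 1 and Proposition 1. Every $Q\in\mathcal Q(\mathsf D,\mathsf B)$ satisfies $Q\succeq I/\mathsf D$, and hence $\Gamma\succeq8r^2I$. Theorem 3 then applies, and its codes have distortion tending to $\operatorname{tr}Q^{-1}$. ∎

## IV. Conclusion

With independent noises and noiseless output feedback, the receivers of a full-row-rank Gaussian downlink achieve the cooperative sum rate exactly above a finite SNR. For two receivers, the entire enhancement bound is tight above a finite SNR in every stream. In these regimes the tradeoff with sensing is decided by the input covariance alone.

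Our results do not give the capacity below the thresholds, the full region for three or more receivers, or the capacity with noisy feedback. They also leave open the i.i.d. state model of [1], where the best waveform need not be Gaussian.

## Appendix A: Proof of Proposition 1

Fix $k$, and let $U_i$ consist of $W_k$ and the outputs of Receiver $k$ before time $i$. Fano's inequality and the independence of $N_i$ from the past give
$$nR_k\le\sum_iI(U_i;Y_{k,i})+o(n),\qquad n\sum_{l\ne k}R_l\le\sum_iI(X_i;Y_i\mid U_i)+o(n).$$
After including a uniform time index in $U$, we obtain $R_k\le I(U;Y_k)+o(1)$ and $\sum_{l\ne k}R_l\le I(X;Y|U)+o(1)$. Here $U-X-Y$ is a Markov chain and $\mathbb EXX^T\preceq Q+o(1)I$.

Let $Y'$ be $Y$ with extra independent noise of variance $\nu$ on each antenna outside Receiver $k$, and let $\Sigma'$ be its noise covariance. Then $I(U;Y_k)\le I(U;Y')$. The pair $(I(U;Y'),I(X;Y|U))$ is achievable by superposition coding, without feedback, on the degraded channel with input $HX$ and outputs $Y'$ and $Y$.

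By [3], the capacity region of that channel under a covariance constraint $P$ is the union over $0\preceq P'\preceq P$ of the rectangles with corner
$$\Big(\frac12\log\frac{\det(P+\Sigma')}{\det(P'+\Sigma')},\ \frac12\log\frac{\det(P'+\Sigma)}{\det\Sigma}\Big).$$
Take $P=HQH^T+o(1)I$ and put $\Gamma'=P'+\Sigma$. Let $n\to\infty$ and then $\nu\to\infty$, along subsequences on which $P'$ converges. This gives (1). ∎

## Appendix B: Coding with a Feedback Filter

Let $\mathcal A$ be the ring of real rational functions with no poles in the closed unit disk. A *Blaschke product* is a function $b\in\mathcal A$ with $|b|=1$ on the unit circle. We write $f\equiv g\pmod b$ if all entries of $(f-g)/b$ lie in $\mathcal A$. A *filter* is a matrix $M(z)=\sum_{j\ge0}M[j]z^j$ over $\mathcal A$ with $M(0)=I$.

**Definition 2.** A *decoding list* for a filter $M$ is a finite family of pairs $(v_m,b_m)$. Each $v_m\in\mathbb R^r$ is supported on the antennas of one receiver, and each $b_m$ is a Blaschke product with $b_m(0)\ne0$. We require that

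- (a) $v_m^TM\equiv0\pmod{b_m}$ for every $m$;
- (b) for each $p$ in the disk, the vectors $v_m$ with $b_m(p)=0$ are linearly independent.

The pair $(v_m,b_m)$ contributes the rate $-\log|b_m(0)|$ to its receiver.

**Proposition 2.** Suppose that $HQH^T\succ0$ and that a filter $M$ satisfies
$$P:=\sum_{j\ge1}M[j]\,\Sigma\,M[j]^T\preceq HQH^T .$$
Then the rates of any decoding list for $M$ lie in $\mathcal C(Q)$. The codes satisfy $\mathbb E\hat Q\to Q$ and, if $Q\succ0$, also $\Delta^{(n)}\to\operatorname{tr}Q^{-1}$. The same holds for all tuples in the closed convex hull of such rates.

*Proof.* *Messages.* Let $q_m$ be the monic real polynomial with the same zeros as $b_m$, counted with multiplicity, and let $d_m$ be its degree. Let $A_m$ be multiplication by $z$ on $\mathbb R[z]/(q_m)\cong\mathbb R^{d_m}$. Its spectral radius is less than one, and $|\det A_m|=|b_m(0)|$.

Message $m$ is a point $w_m$ of the lattice $nA_m^n\mathbb Z^{d_m}$ in the unit ball. The diameter of a lattice cell tends to zero. Hence, for large $n$, there are at least a constant times $n^{-d_m}|b_m(0)|^{-n}$ such points.

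There is a vector polynomial $\xi(z)=\sum_i\xi_iz^i$ whose projections $v_m^T\xi$ have residue $w_m$ modulo $q_m$ for every $m$. Indeed, at each zero these conditions prescribe finitely many Taylor coefficients of $\xi$ along linearly independent vectors, by (b). Hermite interpolation gives a solution, and we take its real part. We choose $\xi$ linear in the $w_m$, so that its degree and coefficients are bounded uniformly in $n$.

*Encoding.* Let $T=QH^T(HQH^T)^{-1}$. Then $HT=I$ and $Q^\circ:=Q-TPT^T\succeq0$. Let $x_i^\circ$ cycle through the columns of $(tQ^\circ)^{1/2}$. The transmitter recovers past noises from the feedback and sends
$$X_i=x_i^\circ+T\Big(\xi_i+\sum_{j=1}^iM[j]N_{i-j}\Big).$$
After the receivers subtract the known signal $Hx_i^\circ$, the outputs are the coefficients $\tilde Y_i$ of the power series $\xi(z)+M(z)N(z)$.

*Decoding.* Extend this series to all $i\ge0$. By (a), each entry of $v_m^TM$ vanishes when evaluated at $A_m$. Hence
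$$\sum_{i\ge0}(v_m^T\tilde Y_i)\,A_m^i\mathbb 1=w_m,$$
where $\mathbb 1$ is the residue of the constant polynomial $1$.

The receiver that owns $v_m$ computes the first $n$ terms. For $n>\deg\xi$, the remainder is $A_m^n$ times a centered Gaussian vector whose covariance is bounded in $n$. Multiplying by $A_m^{-n}/n$ and rounding therefore recovers $w_m$ with probability tending to one.

*Covariance and distortion.* By construction, $\mathbb E\hat Q\to Q^\circ+TPT^T=Q$. For each fixed vector $y$, the quantity $(y^T\hat Qy)^{1/2}$ is an $O(n^{-1/2})$-Lipschitz function of the noise, because $M$ is bounded on the circle. Gaussian concentration shows that $\Pr(\|\hat Q-Q\|>\epsilon)$ decays exponentially in $n$. Since $\operatorname{tr}(\hat Q+I/n)^{-1}\le nt$, Lemma 1 gives $\Delta^{(n)}\to\operatorname{tr}Q^{-1}$.

Time sharing preserves the exponential concentration, and limits of rates are handled by a diagonal argument. ∎

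## Appendix C: Construction of Filters

For positive definite $J$ and $J'$, we say that a filter $M$ *leads from $J$ to $J'$* if $M^*JM=J'$ on the unit circle. We write $J\rightsquigarrow J'$ if some such filter has a decoding list of total rate $\frac12\log(\det J'/\det J)$.

If $\Gamma^{-1}\rightsquigarrow\Sigma^{-1}$, then $M\Sigma M^*=\Gamma$ on the circle, and Parseval's identity gives $P=HQH^T$. By Proposition 2, when $HQH^T\succ0$,
$$\Gamma^{-1}\rightsquigarrow\Sigma^{-1}\quad\Longrightarrow\quad C_{\rm sum}(Q)=C_{\rm coop}(Q).\tag{5}$$

The relation is invariant under $J\mapsto T^TJT$ for invertible block diagonal $T$. To see this, replace $M$ by $T^{-1}MT$ and each $v_m$ by $T^Tv_m$.

For $s,p\in(-1,1)$, define
$$\phi_s(w)=\frac{s+w}{1+sw},\qquad\beta_p(z)=\frac{p-z}{1-pz}.$$
The function $\beta_p$ is a Blaschke product, and so is $\phi_s\circ b$ for every Blaschke product $b$. The next lemma describes the classical Blaschke–Potapov factor.

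**Lemma 2 (Layers).** Let $G$ be an $r\times d$ matrix of rank $d$. Let $b$ be a Blaschke product with $b(0)=1/\alpha$, where $\alpha>1$. Put
$$\Pi=J^{-1}G(G^TJ^{-1}G)^{-1}G^T,\qquad M=I+(\alpha b-1)\Pi .$$
Then $M$ leads from $J$ to
$$J'=J+(\alpha^2-1)\,G(G^TJ^{-1}G)^{-1}G^T .$$
Moreover, $G^TM=\alpha b\,G^T$ and $\det J'=\alpha^{2d}\det J$.

*Proof.* The matrix $\Pi$ is a projection of rank $d$, with $G^T\Pi=G^T$ and $\Pi^TJ\Pi=J\Pi=\Pi^TJ$. Hence $M^*JM=J+(|\alpha b|^2-1)J\Pi$. ∎

**Lemma 3 (Composition).** If $J\rightsquigarrow J'$ and $J'\rightsquigarrow J''$, then $J\rightsquigarrow J''$, and the rates of each receiver add.

*Proof.* Let the filters be $M$ and $M'$, with lists $(v_m,b_m)$ and $(v_m',b_m')$. Let $\omega$ be any Blaschke product divisible by $z\prod_mb_m'$. The filter $M(\omega(z))M'(z)$ leads from $J$ to $J''$.

Since $M\circ\omega\equiv I\pmod\omega$, the pairs $(v_m',b_m')$ still satisfy (a). The pairs $(v_m,b_m\circ\omega)$ satisfy (a) as well. At each zero of $\omega$, including the origin, $b_m\circ\omega$ equals $b_m(0)\neq0$. The two families therefore have no common zeros, condition (b) holds, and the rates are unchanged. ∎

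**Lemma 4 (Local increments).** If $\Lambda\succeq0$ is block diagonal, then $J\rightsquigarrow J+\Lambda$.

*Proof.* By Lemma 3 it suffices to treat $\Lambda=gg^T$, with $g\neq0$ supported on one receiver. Use Lemma 2 with $G=g$, $\alpha^2=1+g^TJ^{-1}g$ and $b=\beta_{1/\alpha}$. The list is the single pair $(g,b)$. ∎

We also need two forms of Pick's interpolation theorem [18, Ch. I].

**Lemma 5 (Interpolation).**

(i) Let $\omega$ be a Blaschke product with $\omega(0)=0$, and let $p\in(0,1)$. Suppose that $\alpha>1$, $0<\theta<\alpha$, and
$$|\theta-1|<|\omega(p)|\,(\alpha-\theta/\alpha).$$
Then there is a Blaschke product $b$ with $\alpha b\equiv1\pmod\omega$ and $\alpha b(p)=\theta$.

(ii) If $f\in\mathcal A$ satisfies $|f|<1$ on the closed disk, then some Blaschke product agrees with $f$ at any given finite set of points in $(-1,1)$.

*Proof.* For (i), take $b=\phi_{1/\alpha}\big(\omega\cdot\phi_s(\beta_p)\big)$ with $s=\dfrac{\theta-1}{\omega(p)(\alpha-\theta/\alpha)}$.

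For (ii), let $p$ be one of the points. The function $f_1=\phi_{-f(p)}(f)/\beta_p$ lies in $\mathcal A$, and $|f_1|<1$ by the maximum principle. By induction, some Blaschke product $b_1$ agrees with $f_1$ at the remaining points. Take $b=\phi_{f(p)}(\beta_pb_1)$. ∎

## Appendix D: Proof of Theorem 1

The key step decouples one receiver from all the others. In the next lemma, block index $1$ denotes Receiver 1 and block index $2$ denotes all other receivers.

**Lemma 6 (Decoupling).** For every $J\succ0$ and $\tau\in(0,1)$, there is a matrix $0\prec D\preceq(1-\tau)^{-2}J_{22}$ such that
$$J\rightsquigarrow\begin{pmatrix}\tau^{-2}J_{11}&0\\0&D\end{pmatrix}.$$

*Proof.* Let $F=-J_{22}^{-1}J_{21}$. After a change of basis at Receiver 1, we may assume that
$$F^TJ_{22}F=\boldsymbol\kappa=\operatorname{diag}(\kappa_j),\qquad J_{11}=I+\boldsymbol\kappa .$$
For $y=(y_1,y_2)$ we then have
$$y^*Jy=\|y_1\|^2+(y_2-Fy_1)^*J_{22}(y_2-Fy_1).\tag{6}$$

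*Parameters.* Put $a=1/(1-\tau)$ and $p=1/a$. For each $j\le r_1$, define $x_j\in[0,a)$, $\theta_j$ and $\alpha_j$ by
$$\kappa_j=\frac{x_j(a+1)^2}{(a-x_j)^2},\qquad\theta_j=\frac{a^2+x_j}{a^2-1},\qquad\alpha_j=\theta_j\,\frac{a+1}{a-x_j}.$$
The first equation has a solution because its right side increases from $0$ to $\infty$ on $[0,a)$. Note that $\alpha_j>\theta_j>1$. Direct substitution gives
$$(a^2-1)(\theta_j-1)=1+x_j=1+\theta_j^2\kappa_j/\alpha_j^2,\tag{7}$$
$$a(\theta_j-1)+\theta_j/\alpha_j=\theta_j<\alpha_j,\tag{8}$$
$$\alpha_j^2+\theta_j\kappa_j=\tau^{-2}(1+\kappa_j).\tag{9}$$
To check (9), multiply both sides by $(a-x_j)^2/(a+1)^2$. Each side becomes $a^2(a^2+x_j)(1+x_j)/(a^2-1)^2$. Let $\boldsymbol\theta$ and $\boldsymbol\alpha$ be the diagonal matrices formed by the $\theta_j$ and the $\alpha_j$.

*First filter.* By (8) and Lemma 5(i) with $\omega=z$, there are Blaschke products $b_j$ with $\alpha_jb_j(0)=1$ and $\alpha_jb_j(p)=\theta_j$. Put $\Theta=\operatorname{diag}(\alpha_jb_j)$ and
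$$M_1=\begin{pmatrix}\Theta&0\\F(\Theta-I)&I\end{pmatrix}.$$
This filter multiplies $y_1$ by $\Theta$ and leaves $y_2-Fy_1$ unchanged. By (6), it leads from $J$ to $\tilde J=J+E_1(\boldsymbol\alpha^2-I)E_1^T$.

*Second filter.* Let $G^T=\big(F(\boldsymbol\theta-I),\ I\big)$. This is the lower block row of $M_1(p)$. Let $M_2$ be the layer of Lemma 2 at $\tilde J$, with this $G$ and with $b=\beta_p$.

Since $G^Ty=(y_2-Fy_1)+F\boldsymbol\theta y_1$, we have
$$\Xi:=G^T\tilde J^{-1}G=J_{22}^{-1}+F\boldsymbol\theta^2\boldsymbol\alpha^{-2}F^T .$$
By (7), $\Xi J_{22}F=(a^2-1)F(\boldsymbol\theta-I)$. Equivalently,
$$(a^2-1)\,\Xi^{-1}F(\boldsymbol\theta-I)=J_{22}F=-J_{21}.$$
The layer $M_2$ therefore adds to $\tilde J$ the matrix
$$(a^2-1)\,G\Xi^{-1}G^T=\begin{pmatrix}(\boldsymbol\theta-I)\boldsymbol\kappa&-J_{12}\\-J_{21}&(a^2-1)\Xi^{-1}\end{pmatrix}.$$
The off-diagonal blocks cancel. By (9), the upper block becomes $\boldsymbol\alpha^2+\boldsymbol\theta\boldsymbol\kappa=\tau^{-2}J_{11}$. Since $\Xi\succeq J_{22}^{-1}$, the lower block becomes $D=J_{22}+(a^2-1)\Xi^{-1}\preceq a^2J_{22}$.

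*Decoding list.* For $j\le r_1$, row $j$ of $M_1M_2$ is divisible by $b_j$. Every other row vanishes at $p$, because $G^TM_2(p)=0$. So the pairs $(e_j,b_j)$ for $j\le r_1$ and $(e_l,\beta_p)$ for $l>r_1$ form a decoding list. Its total rate is $\sum_j\log\alpha_j+(r-r_1)\log a$. This is half the logarithm of the factor by which the two filters increase the determinant. ∎

We claim that $J\rightsquigarrow I$ whenever $J\succ0$ and $\sum_k\|J_{kk}\|^{1/2}\le1$. We use induction on the number of receivers. For one receiver the claim is Lemma 4.

Otherwise, apply Lemma 6 with $\tau=\|J_{11}\|^{1/2}<1$. The new upper block is at most $I$. The new lower block satisfies
$$\sum_{k\ge2}\|D_{kk}\|^{1/2}\le\frac1{1-\tau}\sum_{k\ge2}\|J_{kk}\|^{1/2}\le1 .$$
By induction $D\rightsquigarrow I$, and we extend that filter by the identity on Receiver 1. Lemmas 3 and 4 complete the claim.

Finally, (3) gives $\|\Gamma^{-1}\|\le\sum_k\|[\Gamma^{-1}]_{kk}\|<1$, so $HQH^T\succ0$. Theorem 1 follows from the claim with $J=\Gamma^{-1}$ and from (5). ∎

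## Appendix E: Proof of Theorem 2

After a change of basis at each receiver, we may assume that $\chi=\mathbf 1$. As $\sigma\to\infty$, the matrix $\Gamma^{-1}$ decreases to a matrix $L\succeq0$ whose kernel is spanned by $\mathbf 1$. Write $\psi(J)=\mathbf 1^TJ\mathbf 1$.

For a positive definite $J\succeq L$, the vector $u_l(J)=J^{-1}e_l/[J^{-1}]_{ll}$ minimizes $y^TJy$ subject to $y_l=1$. The minimum value is $1/[J^{-1}]_{ll}$. Comparing with $y=\mathbf 1$, and using that $L$ is positive definite on $\{y_l=0\}$, we get
$$1/[J^{-1}]_{ll}\le\psi(J),\qquad\|u_l(J)-\mathbf 1\|^2\le C_0\,\psi(J),\tag{10}$$
where $C_0$ depends only on $L$.

**Lemma 7.** For all $\gamma,\delta,\epsilon>0$ there is $\eta>0$ with the following property. Let $J\succeq L$ be positive definite with $\psi(J)\le\eta$. Let $\|g\|\le\gamma$ and $g^T\mathbf 1\ge\delta$. Then $J\rightsquigarrow J+\Lambda+gg^T$ for some diagonal $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le\epsilon$.

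*Proof.* *Constants.* Put $w_0=(\sqrt r\,\gamma+\delta)e_r$. For $1\le l\le r$, let $w_l$ agree with $g$ in the first $l$ coordinates and with $w_0$ in the others. Then $w_r=g$, all $w_l$ are bounded, and $w_l^T\mathbf 1\ge\delta$.

We may decrease $\epsilon$. By (10), we can thus assume that for all positive definite $J'\succeq L$ with $\psi(J')\le2\epsilon$,
$$C^{-1}\le\frac{w_l^Tu_l(J')}{w_{l-1}^Tu_l(J')}\le C,\qquad l=1,\dots,r,\tag{11}$$
with positive numerators and denominators. The constant $C>1$ does not depend on $g$ or $J'$.

By compactness, there is $c_0>0$ such that $L+\Lambda\succeq c_0I$ for all diagonal $\Lambda\succeq0$ of trace $\epsilon$. Put $p_0=(1+\gamma^2/c_0)^{-1/2}$. Choose $\alpha_r,\alpha_{r-1},\dots,\alpha_1>C$, in this order, so large that
$$C<p_0\,(\alpha_l-1)\prod_{m>l}(C\alpha_m)^{-1}.\tag{12}$$
Set $\eta=\epsilon/\prod_l\alpha_l^2$.

*Levels.* For $\lambda\ge0$, define
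$$J_0=J+\lambda I,\qquad J_l=J_{l-1}+\frac{\alpha_l^2-1}{[J_{l-1}^{-1}]_{ll}}\,e_le_l^T,\qquad\Lambda=J_r-J .$$
By (10), $\psi(J_l)\le\alpha_l^2\psi(J_{l-1})$. For $\lambda=0$ this gives $\operatorname{tr}\Lambda\le\epsilon$. By continuity, we can choose $\lambda$ so that $\operatorname{tr}\Lambda=\epsilon$. Then $\psi(J_l)\le2\epsilon$ for all $l$, and
$$p:=(1+g^TJ_r^{-1}g)^{-1/2}\ge p_0 .$$
Put $u_l=u_l(J_{l-1})$, and let $\theta_l$ be the ratio in (11) at $J'=J_{l-1}$.

*Filters.* For $l=r,\dots,1$, apply Lemma 5(i) with $\omega_l=z\prod_{m>l}b_m$. This gives Blaschke products $b_l$ with
$$\alpha_lb_l\equiv1\pmod{\omega_l},\qquad\alpha_lb_l(p)=\theta_l .$$
The hypothesis of the lemma follows from (11) and (12), because $\omega_l(p)=p\prod_{m>l}\theta_m/\alpha_m$.

By Lemma 2, $M_l=I+(\alpha_lb_l-1)u_le_l^T$ leads from $J_{l-1}$ to $J_l$. Let $M_{r+1}$ be the layer at $J_r$ with $G=g$ and $b=\beta_p$. It leads to $J_r+gg^T$. Put $M=M_1\cdots M_{r+1}$.

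*Decoding list.* For $m<l$ we have $M_m\equiv I\pmod{b_l}$. Also $e_l^TM_l=\alpha_lb_le_l^T$. Hence $e_l^TM\equiv0\pmod{b_l}$.

Next, $w_l-w_{l-1}$ is a multiple of $e_l$, and $e_l^Tu_l=1$. The choice of $\theta_l$ therefore gives $w_{l-1}^TM_l(p)=w_l^T$. It follows that
$$w_0^TM(p)=g^TM_{r+1}(p)=0 .$$
Since $b_r(p)\ne0$, the pairs $(e_l,b_l)$ and $(e_r,\beta_p)$ form a decoding list. By Lemma 2 it has the required total rate, so $J_0\rightsquigarrow J+\Lambda+gg^T$. Lemma 4 gives $J\rightsquigarrow J_0$, and Lemma 3 completes the proof. ∎

*Reaching $\Sigma^{-1}$.* Fix $\epsilon_0>0$ with $\Sigma^{-1}-\Gamma_0^{-1}\succeq3\epsilon_0I$, and put $\gamma=\|\Sigma^{-1}\|^{1/2}$. Choose positive numbers $\delta_r,\dots,\delta_1$ in this order. Let $\eta_j$ be the constant of Lemma 7 for $(\gamma,\delta_j,\delta_j^2)$, and require
$$\delta_j^2\le\epsilon_0/r,\qquad4r\delta_j^2\le\eta_m\quad\text{for all }m>j .$$
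Put $\eta_*=\frac12\min_j\eta_j$.

We claim that $J\rightsquigarrow\Sigma^{-1}$ for every positive definite $J$ with $L\preceq J\preceq\Sigma^{-1}-2\epsilon_0I$ and $\psi(J)\le\eta_*$.

The matrix $G=\Sigma^{-1}-J-\epsilon_0I$ satisfies $\epsilon_0I\preceq G\preceq\Sigma^{-1}$. Choose an orthonormal basis $(o_j)$ in which $G^{1/2}\mathbf 1$ has coordinates $\delta_1,\dots,\delta_{r-1}$ and a last coordinate of at least $\delta_r$. This is possible because $\psi(G)\ge\epsilon_0\ge\sum_j\delta_j^2$. The vectors $g_j=G^{1/2}o_j$ have norm at most $\gamma$ and satisfy $\sum_jg_jg_j^T=G$.

Apply Lemma 7 to $g_1,\dots,g_r$ in turn. Before step $m$, the value of $\psi$ is at most $\eta_*+2\sum_{j<m}\delta_j^2\le\eta_m$, as required. We end at $\Sigma^{-1}-(\epsilon_0I-\Lambda)$, where $\Lambda\succeq0$ is diagonal with trace at most $\epsilon_0$. Lemma 4 proves the claim.

*The rate region.* Put $\lambda=\min\{\epsilon_0,\eta_*/2\}$. Choose $\sigma_0$ so that $\psi(\Gamma^{-1})\le\eta_*/2$ for $\sigma\ge\sigma_0$. For an antenna $l$ of Receiver $k$,
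$$\Gamma^{-1}\rightsquigarrow\Gamma^{-1}+\lambda e_le_l^T\rightsquigarrow\Sigma^{-1}.$$
The first step serves only Receiver $k$. The second step has total rate at most
$$R_*:=\max_l\ \frac12\log\frac{\det\Sigma^{-1}}{\det(L+\lambda e_le_l^T)}<\infty .$$
So for each $k$ we achieve a tuple $R^{(k)}$ with sum $C_{\rm coop}(Q)$ and with $R^{(k)}_j\le R_*$ for $j\ne k$.

Let $R$ have the same sum and all entries at least $R_*$. For any weight vector $\mu$, choose $k$ with $\mu_k$ maximal. Then
$$\mu^T(R^{(k)}-R)=\sum_{j\ne k}(\mu_k-\mu_j)\big(R_j-R_j^{(k)}\big)\ge0 .$$
Thus $R$ lies in the convex hull of the $R^{(k)}$ and is achievable. The converse is Corollary 1. ∎

## Appendix F: Proof of Theorem 3

The region $\mathcal C(Q)$ is closed and convex, and it is closed under decreasing the rates. By symmetry and Proposition 1, it suffices to achieve the maximum of $\mu R_1+R_2$ over $\mathcal O_1(Q)$ for each $\mu>1$.

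Let $\Gamma'$ maximize $\log\det\Gamma'-\mu\log\det\Gamma'_{11}$ over $I\preceq\Gamma'\preceq\Gamma$. Put $J=\Gamma'^{-1}$, $\Omega=\Gamma-\Gamma'$ and $\ell=1/(8r^2)$.

*Eigenvalues of the optimizer.* The feasible set has nonempty interior. The first-order conditions therefore give $\Psi_1,\Psi_2\succeq0$ with
$$J-\mu E_1(\Gamma'_{11})^{-1}E_1^T=\Psi_2-\Psi_1,\qquad\Psi_1(\Gamma'-I)=0,\qquad\Psi_2\Omega=0 .\tag{13}$$
The left side of the first equation has lower block $J_{22}\succ0$ and Schur complement $(1-\mu)(\Gamma'_{11})^{-1}\prec0$. Hence $\operatorname{rank}\Psi_2\ge r_2$ and $\operatorname{rank}\Psi_1\ge r_1$.

So $\Gamma'$ agrees with $\Gamma$ on a subspace of dimension $r_2$, and with $I$ on a subspace of dimension $r_1$. It follows that
$$\Gamma'=I+\sum_{j=1}^{r_2}(p_j^{-2}-1)\,g_jg_j^T,$$
with orthonormal vectors $g_j$ and $0<p_j\le\sqrt\ell$.

*A bound on $\Gamma'_{11}$.* The objective equals $-\log\det J_{22}-(\mu-1)\log\det\Gamma'_{11}$. Consider the competitor with inverse
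$$\tilde J=\Gamma^{-1}+(1-\ell)\begin{pmatrix}I&0\\0&[J-\Gamma^{-1}]_{22}\end{pmatrix}.$$
It is feasible because $\Gamma^{-1}\preceq\tilde J\preceq I$. It also satisfies $\tilde J_{22}\preceq J_{22}$ and $[\tilde J^{-1}]_{11}\preceq(1-\ell)^{-1}I$. Optimality thus gives $\det\Gamma'_{11}\le(1-\ell)^{-r_1}$. Since $\Gamma'_{11}\succeq I$,
$$\Gamma'_{11}\preceq(1-\ell)^{-r_1}I\preceq2I .\tag{14}$$
In particular $\Omega_{11}\succ0$. Put $F=\Omega_{21}\Omega_{11}^{-1}$.

*The interpolation conditions.* Write $g_j=(g_{j1},g_{j2})$. Multiply the first equation of (13) by $g_j^T$ on the left and by $\Omega E_1\Omega_{11}^{-1}$ on the right. This gives
$$p_j^2\,(g_{j1}^T+g_{j2}^TF)=\mu\,g_{j1}^T(\Gamma'_{11})^{-1}.$$
Let $\Phi(z)=(I-z^2\Gamma'_{11}/\mu)^{-1}$, which is defined at each $p_j$ by (14). The last equation is equivalent to
$$g_{j2}^TF\big(\Phi(p_j)-I\big)=g_{j1}^T .\tag{15}$$

*The filter of Receiver 1.* Let $c$ be an eigenvalue of $\Gamma'_{11}/\mu$. By Newton's interpolation formula, the polynomial
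$$f_c(z)=1+\sum_{m=1}^{r_2}\frac{cz^2}{1-cp_m^2}\prod_{j<m}\frac{c(z^2-p_j^2)}{1-cp_j^2}$$
agrees with $1/(1-cz^2)$ at $0$ and at every $p_j$.

On the closed disk, each fraction has modulus at most $c(1+\ell)/(1-c\ell)\le(1-\ell)^{-(r_1+4)}$. Since $(r_1+4)r_2\ell\le5/32$, each summand has modulus less than $2$. Thus $|f_c|<2r$.

Lemma 5(ii) gives a Blaschke product $b_c$ such that $2r\,b_c$ agrees with $f_c$ at $0$ and at every $p_j$. In an orthonormal eigenbasis of $\Gamma'_{11}$, form the filter $\operatorname{diag}(2r\,b_c)$. For Receiver 1 alone, this filter shows that
$$(4r^2\Gamma'_{11})^{-1}\rightsquigarrow(\Gamma'_{11})^{-1}.$$
By (14), $4r^2\Gamma'_{11}\preceq\Gamma_{11}$. Lemma 4 therefore gives $\Gamma_{11}^{-1}\rightsquigarrow(4r^2\Gamma'_{11})^{-1}$.

Compose the two filters as in Lemma 3, with an $\omega$ that also vanishes at every $p_j$. We obtain an $r_1\times r_1$ filter $\Theta$ such that
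$$\Theta\,\Gamma'_{11}\,\Theta^*=\Gamma_{11}\ \text{ on the circle},\qquad\Theta(p_j)=\Phi(p_j).$$
It has a decoding list of rate $\frac12\log(\det\Gamma_{11}/\det\Gamma'_{11})$.

*The code.* Let $M=M_1M_2$, where
$$M_1=\begin{pmatrix}\Theta&0\\F(\Theta-I)&I\end{pmatrix},\qquad M_2=I+\sum_j\Big(\frac{\beta_{p_j}}{p_j}-1\Big)g_jg_j^T .$$
On the circle $M_2M_2^*=\Gamma'$, and $\Theta-I$ has mean zero. The mean of $MM^*$ over the circle is therefore
$$\Gamma'+\begin{pmatrix}I\\F\end{pmatrix}\Omega_{11}\begin{pmatrix}I&F^T\end{pmatrix}\preceq\Gamma'+\Omega=\Gamma .$$
So $M$ satisfies the hypothesis of Proposition 2.

The upper block row of $M$ is $\Theta E_1^TM_2$, so the list of $\Theta$ remains valid for Receiver 1. For Receiver 2, equation (15) gives
$$g_{j2}^TE_2^TM(p_j)=g_j^TM_2(p_j)=0 .$$
We may thus add the pairs $(E_2g_{j2},\beta_{p_j})$. For indices with the same $p_j$, equation (15) expresses $g_j$ as a fixed linear image of $g_{j2}$. These vectors $g_{j2}$ are therefore linearly independent, and (b) holds.

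Receiver 2 obtains the rate $-\sum_j\log p_j=\frac12\log\det\Gamma'$. Both bounds in (1) are met with equality for the optimizing $\Gamma'$, which proves the theorem. ∎
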